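# Certified Sequential Unlearning in Less Than One Pass over the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter count $p$ is proportional to the sample size $n$, Newton-based sequential unlearning spends $\tilde O(n^2)$ operations per deletion. Up to logarithms, so does retraining. We give a polynomially faster method for smooth regularized generalized linear models. It allows any design of bounded operator norm and up to $n$ adaptive requests. Its entire release sequence is within negligible total variation distance of independently noised exact retraining. At the noise level of pathwise Newton–CG, the expected amortized cost over a linear horizon is $O(n^{1.964})$. It falls to $O(n^{1.821})$ at a larger noise level that still vanishes. The method samples each release while almost never computing its mean. We also prove that hidden state is necessary: pathwise perfect unlearning must read $\Omega(n^2/\log^2 n)$ design entries per deletion, even for Gaussian ridge regression.

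## 1 Introduction

An unlearning algorithm is useful to the extent that it is cheaper than retraining. For generalized linear models with $p\asymp n$, Shang, Zou, Zhu and Maleki (2026) showed that one to three Newton–CG steps per request certify a linear number of deletions. This takes $\tilde O(np)$ operations per request. Their problem is well conditioned, however, and gradient descent solves it from scratch in $\tilde O(np)$ operations too. Their analysis also requires Gaussian covariates and a prespecified deletion order, and they leave adaptive requests open.

Going below $np$ is difficult for three reasons. One gradient evaluation, or one product with a stored inverse Hessian, already exceeds the budget. For a nonquadratic loss, each deletion changes the curvature weight of every record. Finally, certifying $n$ releases by composition at noise level $n^{-1/2}$ requires their means to be accurate to $1/n$. We therefore ask: **can a long deletion sequence be certified with polynomially less than one pass over the data per request?** The answer depends on what the algorithm may remember.

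- **Partial unlearning: a polynomial gain over retraining.** With $O(n^2)$ stored numbers, we gain a factor $(\sigma n^{3-\omega})^{2/7}$, up to logarithms. Here $\sigma$ is the noise level and $\omega$ is a matrix multiplication exponent. The learner and the reference distribution are unchanged, and the certificate is pathwise with $\epsilon=0$.
- **Adaptive requests and deterministic data.** Both the certificate and the work bound hold against a requester who knows the dataset and all earlier releases. No distributional assumption is used.
- **Perfect unlearning: no polynomial gain.** An algorithm that keeps only the data and its last release needs $\tilde\Omega(n^2)$ work per deletion for pathwise certification. At the noise levels of Shang et al., the bound also holds for pointwise certification with a hidden model. Newton–CG is thus nearly optimal for its memory.

The partial/perfect distinction goes back to Neel et al. (2021). Newton removal is due to Guo et al. (2020), and Zou et al. (2025) and Pandey et al. (2025) analyze a single batch when $p\asymp n$. Izzo et al. (2021), Suriyakumar and Wilson (2022) and Qiao et al. (2025) speed up deletion by precomputation, but do not reach the required accuracy over a linear horizon in this regime. Ullah et al. (2021) save work by changing the learner. Gupta et al. (2021) handle adaptivity through differential privacy, and Kuang and Xia (2026) certify adaptive Newton updates in fixed dimension. Van Waerebeke et al. (2025) compare unlearning with retraining in a stochastic-gradient model. If new rows may also be inserted, even least squares conditionally needs nearly quadratic update time (Jiang et al., 2023).

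Several of our tools are borrowed. Lazy inverse maintenance comes from dynamic linear algebra and interior-point methods (Sankowski, 2004; Cohen et al., 2019), and it alone suffices for quadratic objectives. Our inner-product estimator is the $\ell_2$ sampler used by Clarkson et al. (2012). Gaussian reflection coupling (Bou-Rabee et al., 2020) appears in unlearning (Ullah et al., 2021) and speculative sampling (De Bortoli et al., 2025). Repairing a sampler by a rare exact computation is also a known principle (Devroye, 1986; Göbel et al., 2024). The lower bound follows the redundancy-versus-probes approach to succinct data structures (Chakraborty et al., 2018).

## 2 Framework and Preliminaries

### 2.1 Sequential Unlearning Framework

Fix $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^p$ and $p\asymp n$. For a retained set $R\subseteq[n]$, let $b_R$ minimize
$$F_R(\beta)=\sum_{i\in R}\ell(y_i,x_i^\top\beta)+\lambda\sum_{j=1}^p r_j(\beta_j).$$
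We treat loss and penalty terms alike. Put $N=n+p$, and let $A\in\mathbb R^{N\times p}$ stack the design above $I_p$. Set $f_i=\ell(y_i,\cdot)$ for $i\le n$ and $f_{n+j}=\lambda r_j$. With $\chi_i(R)=\mathbf 1\{i\in R\text{ or }i>n\}$,
$$F_R(\beta)=\sum_{i\le N}\chi_i(R)f_i((A\beta)_i).$$

Start from $R_0=[n]$. In round $k\le T$, a *requester* chooses $i_k\in R_{k-1}$ as a randomized function of $\mathcal D$ and all earlier requests and releases. Then $R_k=R_{k-1}\setminus\{i_k\}$, and the algorithm publishes $Y_k$. The *reference* mechanism instead publishes a fresh draw from $\mathcal N(b_{R_k},\sigma^2I_p)$.

**Definition 2.1 (Certification).** Two laws are $(\epsilon,\delta)$-indistinguishable if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is *pathwise certified* on $\mathcal D$ if its transcript $(i_k,Y_k)_{k\le T}$ is indistinguishable from the reference transcript with the same requester. For a prespecified order, it is *pointwise certified* if this holds for each $Y_k$ separately.

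A *perfect* algorithm keeps only the retained records and its last release between rounds. A *partial* algorithm may also keep hidden state. For a test risk $\mathcal R$, the population-risk degradation of Shang et al. is
$$\mathrm{PRD}_{1:T}=\max_{k\le T}[\mathcal R(Y_k)-\mathcal R(b_{R_k})]_+.$$

As in their paper, work is counted in exact real arithmetic. Evaluations of $f_i,f_i',f_i''$ and $\exp$, and scalar uniform or Gaussian draws, have unit cost. Fix $\omega\in(2,3)$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted at the same cost (Strassen, 1969). One may take $\omega=2.372$ (Alman et al., 2025).

### 2.2 Unlearning with a stale inverse and random audits

Let $\Lambda$ be the regularity bound of Section 3.1. For $n^{\omega-3}\le\sigma\le1$, put
$$s=(\sigma n^{3-\omega})^{2/7},\qquad m=s\,n^{\omega-2},\qquad \theta=s\,n^{(\omega-3)/2}.$$
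The number $s$ will be the speedup. These choices satisfy
$$1\le s\le m\le\frac ns,\qquad \frac m{\theta^2}=\frac ns,\qquad \theta^2\sqrt s=\frac\sigma s,\qquad n^{-1/2}\le\theta\le n^{-3(3-\omega)/14}.\tag{1}$$
Also put $\eta=\Lambda^{-4}$ and $\pi=\min\{1,\Lambda^{C_0}/s\}$, where $C_0$ is a sufficiently large absolute constant.

**Retraining.** Run gradient descent on $F_R$ from zero with step $\Lambda^{-3}$ until the gradient norm is at most $\zeta=\delta/(\Lambda n^4)$. Call the result $\hat b_R$, and write $\hat\Phi(R)=|R|+F_R(\hat b_R)$.

**Anchor and table.** The hidden state refers to two earlier retained sets $\bar R\supseteq R^\circ\supseteq R$. The *anchor* stores $b^\circ=\hat b_{R^\circ}$, $t^\circ=Ab^\circ$ and $\hat\Phi(R^\circ)$. The *table* stores $\bar t=A\hat b_{\bar R}$, $\hat\Phi(\bar R)$ and
$$w_i=\chi_i(\bar R)f_i''(\bar t_i),\qquad H=A^\top\mathrm{diag}(w)A,\qquad P=H^{-1}A^\top,\qquad G=AP.$$
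Define the coordinatewise map
$$\rho_i(u)=\chi_i(R)f_i'(t_i^\circ+u)-\chi_i(R^\circ)f_i'(t_i^\circ)-w_iu.$$
Then
$$\nabla F_R(b^\circ+\Delta)=\nabla F_{R^\circ}(b^\circ)+H\Delta+A^\top\rho(A\Delta).\tag{2}$$
The stored weights are unreliable on
$$J_0=(\bar R\setminus R)\cup\{i:|t_i^\circ-\bar t_i|>\theta\}.$$

**An implicit center.** Outside a small set, $\rho_i$ has slope of order $\theta$. We solve (2) in the form $\Delta=P(z+v)$, where $z$ is sparse and $v$ is dense but smaller by a factor $\theta$. Ignoring the effect of $v$ outside the small set causes an error smaller by a second factor $\theta$. The products $Gv$ and $Pv$ are too expensive to form. Instead we use $\mathrm{Estimate}(B,v,\alpha)$, which approximates every coordinate of $Bv$ within $\alpha$ by sampling (Lemma A.3).

**Audits.** Let $\varphi_c$ be the density of $\mathcal N(c,\sigma^2I)$, in any dimension. With probability $1-\pi$, the procedure $\mathrm{Audit}(Y;c,b)$ returns $Y$ *without evaluating $c$ or $b$*. Otherwise it evaluates both. It then reflects $Y$ in the hyperplane bisecting $c$ and $b$ with probability
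$$\min\bigl\{1,\ \pi^{-1}[1-\varphi_b(Y)/\varphi_c(Y)]_+\bigr\}.$$
For nearby $c$ and $b$, this converts a sample centered at $c$ into one centered at $b$, up to negligible error (Lemma B.1).

**Algorithm 1.** Build the anchor and table at $[n]$. After each request, with $R$ the new retained set, do the following using fresh randomness.

1. *Maintain.* If $\sum_{i\in R^\circ\setminus R}(1+f_i(t_i^\circ))>s$, move the anchor to $R$. If then $\hat\Phi(\bar R)-\hat\Phi(R^\circ)>m$, rebuild the table at $R^\circ$. Form $J_0$.
2. *Track.* Set $z=v=0$ and repeat $\lceil3\Lambda^8\log n\rceil$ times, writing $u=G(z+v)$:
   - Set $\hat u=\mathrm{Estimate}(G,z+v,\theta)$ and $J=J_0\cup\{i:|\hat u_i|>2\theta\}$.
   - For $i\in J$, compute $\tilde u_i=u_i$ exactly. For $i\notin J$, let $\tilde u_i$ be $(Gz)_i$ clipped to $[-3\theta,3\theta]$.
   - Set $z\leftarrow(1-\eta)z-\eta\rho(\tilde u)_J$ and $v\leftarrow(1-\eta)v-\eta\rho(\tilde u)_{J^c}$. A set subscript zeroes the other coordinates.
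3. *Propose.* Set $\hat c=b^\circ+Pz+\mathrm{Estimate}(P,v,\sigma/s)$ and draw $Y\sim\mathcal N(\hat c,\sigma^2I_p)$. Write $c=b^\circ+P(z+v)$, without computing it.
4. *Audit the coordinates.* Independently for each $j\le p$, replace the $j$th coordinate $Y^{(j)}$ by $\mathrm{Audit}(Y^{(j)};\hat c_j,c_j)$.
5. *Audit the vector.* Publish $\mathrm{Audit}(Y;c,\hat b_R)$.

## 3 Main theoretical contributions

**Table 1.** Pathwise certification over a linear horizon, with $\omega=2.372$. The risk column refers to the statistical model of Shang et al.

| Method | Data and requests | Noise $\sigma$ | $\mathrm{PRD}_{1:T}$ | Work per deletion |
|---|---|---|---|---|
| Newton–CG (Shang et al.) | Gaussian, prespecified | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1})$ | $\tilde O(n^2)$ |
| Algorithm 1 | A1–A4, adaptive | $n^{-1/2}$ | $\tilde O(n^{-1})$ | $O(n^{1.964})$ |
| Algorithm 1 | A1–A4, adaptive | $n^{-0.001}$ | $\tilde O(n^{-0.002})$ | $O(n^{1.821})$ |
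| Any perfect algorithm | Gaussian ridge, prespecified | $n^{-O(1)}$ to $1$ | – | $\Omega(n^2/\log^2n)$ |

The recently announced bound of $9/4$ on the multiplication exponent (OpenAI, 2026) would lower our two exponents to $1.93$ and $1.79$. We do not rely on it.

### 3.1 Assumptions

Let $\Lambda=\mathrm{polylog}(n)$ be known, with $\Lambda\ge\max\{2,\log(N/\delta)\}$. In particular, $\delta$ may be smaller than every inverse polynomial.

- **A1 (Design).** $\|A\|_{\rm op}\le\Lambda$.
- **A2 (Responses).** $F_{[n]}(0)\le\Lambda n$.
- **A3 (Smoothness).** Each $f_i$ is nonnegative and $C^2$, with $0\le f_i''\le\Lambda$, and $f_i''$ is $\Lambda$-Lipschitz.
- **A4 (Penalty).** $f_i''\ge1/\Lambda$ for $i>n$.

These deterministic conditions cover ridge and ridge-logistic regression in the usual proportional scaling.

### 3.2 Partial unlearning

**Theorem 3.1 (Pathwise certification in sublinear time).** *Assume A1–A4 and $n^{\omega-3}\le\sigma\le1$. For all sufficiently large $n$, every requester and every $T\le n$:*

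1. *Algorithm 1 is $(0,\delta)$-pathwise certified.*
2. *It stores $O(n^2)$ numbers, and its expected total work, including initial training, is*
$$\tilde O\!\left(\frac{n^3}{(\sigma n^{3-\omega})^{2/7}}\right).$$

Shang et al. allow loss derivatives of polynomial growth. A modification of the loss brings their whole model under the theorem.

**Corollary 3.2 (Gaussian generalized linear models).** *Adopt Assumptions A.1–A.4 of Shang et al. (2026), with their prespecified order, horizon $T\le c'n$ and data class $\mathcal G_n$ of probability $1-o(1)$. Fix $d>0$, let $\delta=n^{-d}$, and let $n^{\omega-3}\le\sigma\le1$. On $\mathcal G_n$, Algorithm 1 with the loss of Appendix B.2 satisfies both conclusions of Theorem 3.1 relative to retraining with the original loss. With probability at least $1-2n^{-d}$,*
$$\mathrm{PRD}_{1:T}=\tilde O(\sigma n^{-1/2}+\sigma^2).$$

For example, $\sigma=n^{-0.6}$ gives risk degradation $\tilde O(n^{-1.1})$ at amortized cost $\tilde O(n^{1.992})$. Over a linear horizon, both bounds are polynomially smaller than their pathwise bounds.

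### 3.3 Perfect unlearning

Let $p/n\to\gamma\in(0,1)$. Take independent $x_i\sim\mathcal N(0,I_p/p)$ and $y_i\sim\mathcal N(0,1)$, with loss $(y-t)^2/2$ and penalty $\|\beta\|^2/2$. Delete records $1,\dots,T$ in order, where $T=\lfloor(1-\gamma)n/2\rfloor$. This model satisfies the assumptions of Shang et al., and A1–A4 with probability $1-o(1)$.

An *$S$-bit algorithm* carries its last release and $S$ further bits between rounds. Any cached function of the data counts toward $S$. It has fresh randomness, unlimited computation, and free access to the round number, all responses and $x_1,\dots,x_T$. Reading any other design entry costs one *probe*. Perfect algorithms have $S=0$.

**Theorem 3.3 (Hidden state is necessary).** *Fix $\epsilon\le1$, $\delta\le1/10$ and $d>0$, and let $n^{-d}\le\sigma\le1$. Consider algorithms that are $(\epsilon,\delta)$-certified on a class of datasets of probability $1-o(1)$. Let $\bar q$ be the expected total number of probes divided by $T$. There is $c=c(\gamma,d)>0$ such that, for all sufficiently large $n$:*

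1. *If $(\log n+n\sigma^2)(S+n\log n)\le cn^2$, every pointwise certified $S$-bit algorithm has*
$$\bar q\ge\frac{c\,n^3}{(\log n+n\sigma^2)(S+n\log n)}.$$
2. *Every pathwise certified perfect algorithm has $\bar q\ge cn^2/\log^2n$.*

All four settings of Shang et al. use $\sigma=\tilde O(n^{-1/2})$. A hidden model with polylogarithmically many bits per coordinate has $S=\tilde O(n)$, so part 1 gives $\bar q=\tilde\Omega(n^2)$ in each setting. Part 2 and Theorem 3.1 separate perfect from partial unlearning polynomially at every $\sigma=n^{-a}$ with $0\le a<3-\omega$.

## 4 Concluding Remark

In the proportional regime, pathwise certified unlearning can be polynomially faster than retraining, even under adaptive requests, and hidden state is necessary for this. The upper bound is asymptotic and amortized. It uses fast matrix multiplication, and we claim no practical speedup. Only the transcript is certified, not the running times or the memory. The memory can depend on the last $O(m)$ deleted records. The optimal exponent, and whether a polynomial gain is possible for $\sigma\le n^{\omega-3}$, remain open.

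# Supplementary Materials

## A Tools for tracking exact retraining

In Appendices A and B, $a\lesssim b$ means $a\le\Lambda^Cb$ for an absolute constant $C$ and all sufficiently large $n$. By A1–A4, both $H$ and every $\nabla^2F_R$ lie between $\Lambda^{-1}I$ and $\Lambda^3I$. Hence $\|P\|_{\rm op},\|G\|_{\rm op}\le\Lambda^3$. Nonnegativity and smoothness give
$$f_i'(t)^2\le2\Lambda f_i(t).\tag{3}$$

**Lemma A.1 (Retraining).** *Computing $\hat b_R$ costs $\lesssim n^2$. Moreover, $\|\hat b_R-b_R\|\le\delta/n^4$ and $F_R(\hat b_R)-F_R(b_R)\le1/2$.*

*Proof.* By (3) and A2, $\|\nabla F_R(0)\|\lesssim\sqrt n$. Each step costs $O(n^2)$ and multiplies the gradient norm by at most $1-\Lambda^{-4}$. At termination, strong convexity bounds the two errors by $\Lambda\zeta$ and $\Lambda\zeta^2/2$. ∎

The next lemma uses one potential to control every deletion order. It takes the place of leave-one-out concentration.

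**Lemma A.2 (Maintenance).** *For every request sequence, initialization and all executions of Step 1 cost $\lesssim n^3/s$ in total. After Step 1:*

1. *$|J_0|\lesssim n/s$, $\|\rho(0)\|\lesssim\sqrt s$ and $\|b_R-b^\circ\|\lesssim\sqrt s$.*
2. *Every $\rho_i$ is $\Lambda$-Lipschitz. For $i\notin J_0$, $\rho_i(0)=0$ and $\rho_i$ is $4\Lambda\theta$-Lipschitz on $[-3\theta,3\theta]$.*

*Proof.* Let $\Phi(R)=|R|+F_R(b_R)$. Then $0\le\Phi\le(1+\Lambda)n$ and $0\le\hat\Phi-\Phi\le1/2$. If $R'\subseteq R$, then $F_{R'}\le F_R$, so
$$\frac{\|b_R-b_{R'}\|^2}{2\Lambda}\le F_{R'}(b_R)-F_{R'}(b_{R'})\le F_R(b_R)-F_{R'}(b_{R'}).$$
Therefore
$$|R\setminus R'|+\frac{\|b_R-b_{R'}\|^2}{2\Lambda}\le\Phi(R)-\Phi(R').\tag{4}$$

When the anchor moves from $R^\circ$ to $R$,
$$\Phi(R)\le|R|+F_R(b^\circ)<\hat\Phi(R^\circ)-s\le\Phi(R^\circ)-s/2.$$
Thus there are $\lesssim n/s$ moves, each costing $\lesssim n^2$. Between consecutive tables, $\Phi$ falls by at least $m-1/2\ge m/2$. Thus there are $\lesssim n/m$ tables, each costing $O(n^\omega)$. Since $n^{\omega+1}/m=n^3/s$, the work bound follows.

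After Step 1, $|R^\circ\setminus R|\le s$ and $\Phi(\bar R)-\Phi(R^\circ)\le m+1/2$. By (4) and Lemma A.1, $|\bar R\setminus R|\le3m$ and $\|t^\circ-\bar t\|^2\lesssim m$. Hence $|J_0|\lesssim m/\theta^2=n/s$. By (3),
$$\|\rho(0)\|^2=\sum_{i\in R^\circ\setminus R}f_i'(t_i^\circ)^2\le2\Lambda s.$$
Equation (2) and strong convexity now give $\|b_R-b^\circ\|\le\Lambda\|\nabla F_R(b^\circ)\|\lesssim\sqrt s$.

The derivative $\rho_i'$ is a difference of two numbers in $[0,\Lambda]$. Let $i\notin J_0$. If $\chi_i(\bar R)=0$, then $\rho_i\equiv0$. Otherwise $\chi_i(R)=\chi_i(R^\circ)=1$. In that case $\rho_i(0)=0$ and
$$|\rho_i'(u)|=|f_i''(t_i^\circ+u)-f_i''(\bar t_i)|\le\Lambda(\theta+|u|).\qquad∎$$

**Lemma A.3 (Coordinate estimates).** *For $B\in\{P,G\}$, there is a procedure $\mathrm{Estimate}(B,v,\alpha)$ whose output is within $\alpha$ of $Bv$ in $\ell_\infty$, except with probability $\delta/n^3$. It costs $\lesssim n(1+\min\{n,\|v\|^2/\alpha^2\})$.*

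*Proof.* Assume $v\ne0$, and draw $i$ with probability $v_i^2/\|v\|^2$ by binary search on cumulative sums. The variable $B_{ji}\|v\|^2/v_i$ has mean $(Bv)_j$ and second moment at most $\Lambda^6\|v\|^2$. By Chebyshev's inequality, the mean of $\lceil4\Lambda^6\|v\|^2/\alpha^2\rceil$ copies has error at most $\alpha$ with probability at least $3/4$. Take the median of $O(\log(N/\delta))$ such means and apply a union bound over $j$. If this requires more than $N$ samples, compute $Bv$ exactly instead. ∎

**Proposition A.4 (Second-order accuracy of the implicit center).** *If every call to Estimate in a round succeeds, then*
$$\|c-b_R\|\lesssim\sigma/s,\qquad\|\hat c-c\|_\infty\le\sigma/s,$$
*and Steps 2–3 cost $\lesssim n^2/s$. They cost $\lesssim n^2$ in all cases.*

*Proof.* **One iteration.** For $i\notin J$ we have $|u_i|\le3\theta$. Clipping therefore gives $|\tilde u_i-u_i|\le|(Gv)_i|$ and $|\tilde u_i|\le|(Gz)_i|$. For $i\in J$ we have $\tilde u_i=u_i$. Lemma A.2 yields
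$$\|\rho(\tilde u)-\rho(u)\|\lesssim\theta\|v\|,\qquad\|\rho(\tilde u)_{J^c}\|\lesssim\theta\|z\|,\qquad\|\rho(\tilde u)_J\|\lesssim\sqrt s+\|u\|.\tag{5}$$

**Contraction.** Define $\Psi(\Delta)=(1-\eta)\Delta-\eta P\rho(A\Delta)$. By (2),
$$\Psi(\Delta)=\Delta-\eta H^{-1}\{\nabla F_R(b^\circ+\Delta)-\nabla F_{R^\circ}(b^\circ)\}.$$
Its Jacobian is self-adjoint in the $H$-inner product and has spectrum in $[0,1-\Lambda^{-8}]$. So $\Psi$ contracts the $H$-norm by the factor $1-\Lambda^{-8}$. The point $\Delta^*=b_R-b^\circ$ satisfies $\|\Psi(\Delta^*)-\Delta^*\|\lesssim\zeta$.

Index the iterations by $l$ and put $\Delta_l=P(z_l+v_l)$. Then $u_l=A\Delta_l$ and
$$\Delta_{l+1}=\Psi(\Delta_l)+\eta P\{\rho(u_l)-\rho(\tilde u_l)\}.$$
Let $Z,V,D$ be the maxima over $l$ of $\|z_l\|,\|v_l\|,\|\Delta_l\|$. Sum the geometric series in the $H$-norm, using the first bound in (5), and convert back to the Euclidean norm:
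$$\|\Delta_l-\Delta^*\|\lesssim(1-\Lambda^{-8})^l\sqrt s+\theta V+\zeta.\tag{6}$$

The updates of $z$ and $v$ are convex combinations. The other bounds in (5) therefore give $V\lesssim\theta Z$ and $Z\lesssim\sqrt s+D$. With (6), this yields $D\lesssim\sqrt s+\theta^2D$. Since $\theta$ is polynomially small and $\Lambda$ is polylogarithmic, the last term can be absorbed. Thus
$$D,Z\lesssim\sqrt s,\qquad V\lesssim\theta\sqrt s.$$
At the last iteration, $(1-\Lambda^{-8})^l\le n^{-3}$. Hence (6) and (1) give $\|c-b_R\|\lesssim\theta^2\sqrt s=\sigma/s$. The bound on $\hat c-c$ is the guarantee of Estimate.

**Work.** Every $i\in J\setminus J_0$ has $|u_i|>\theta$. So $|J|\lesssim n/s+s/\theta^2\lesssim n/s$. The support of $z$ lies in the union of $\lesssim1$ such sets. Computing $Gz$, $Pz$ and $(u_i)_{i\in J}$ therefore costs $\lesssim n^2/s$.

The ratio $\|v\|^2/\alpha^2$ in Lemma A.3 is $\lesssim s/\theta^2$ for the calls in Step 2. For Step 3 it is $\lesssim\theta^2s/(\sigma/s)^2=\theta^{-2}$. Both are at most $n/s$ by (1). Finally, whether or not the estimates succeed, each iteration costs $\lesssim n^2$. ∎

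## B Certification tools and proofs of the upper bounds

**Lemma B.1 (Audit).** *Let $Y\sim\mathcal N(c,\sigma^2I)$ and $h=\|b-c\|/\sigma$. Suppose that $\pi=1$ or that $h^2/2+h\sqrt{2\log(1/\delta')}\le\pi$. Then the law of $\mathrm{Audit}(Y;c,b)$ is within $\delta'$ of $\mathcal N(b,\sigma^2I)$ in total variation.*

*Proof.* Assume $b\ne c$ and put $\kappa=[1-\varphi_b/\varphi_c]_+$. Consider the rule that reflects $Y$ with probability $\kappa(Y)$. Its unreflected part has density $\min\{\varphi_c,\varphi_b\}$. Reflection preserves Lebesgue measure and exchanges $\varphi_b$ with $\varphi_c$, so the reflected part has density $[\varphi_b-\varphi_c]_+$. These sum to $\varphi_b$.

Audit reflects with overall probability $\min\{\pi,\kappa(Y)\}$. The two rules can thus be coupled to agree unless $\kappa(Y)>\pi$. This is impossible when $\pi=1$. Otherwise it implies $\log(\varphi_c/\varphi_b)(Y)>\pi$. That log ratio has law $\mathcal N(h^2/2,h^2)$, so the event has probability at most $\delta'$. ∎

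### B.1 Proof of Theorem 3.1

**Certification.** The anchor and table are deterministic functions of $\mathcal D$ and the requests. All other randomness is fresh in each round. Fix any history, together with the current request.

There are $\lesssim1$ calls to Estimate, so all succeed except with probability $\delta/n^2$. Condition on successful outputs, which fixes $c$ and $\hat c$. By Proposition A.4 and Lemma A.1, every audit has $h\lesssim1/s$. For $C_0$ large enough, Lemma B.1 applies with $\delta'=\delta/n^4$.

The proposal has independent coordinates. After Step 4, its law is therefore within $p\delta'$ of $\mathcal N(c,\sigma^2I_p)$. Step 5 is a Markov kernel and cannot increase total variation. So the release is within $(p+1)\delta'$ of $\mathcal N(\hat b_R,\sigma^2I_p)$. That law is within $\|\hat b_R-b_R\|/\sigma\le\delta/n^3$ of the reference.

These errors sum to at most $\delta/n$, at every history. Couple the actual and reference interactions round by round, using the same requests while their histories agree. The transcripts differ with probability at most $T\delta/n\le\delta$.

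**Work and memory.** Lemma A.2 covers initialization and Step 1. Given any history, Steps 2–3 have expected cost $\lesssim n^2/s+n^2(\delta/n^2)$. Evaluating one $c_j$ costs $O(n)$, and evaluating $c$ and $\hat b_R$ costs $\lesssim n^2$. Each evaluation takes place with probability $\pi$. Steps 4–5 thus have expected cost $\lesssim n+\pi n^2\lesssim n^2/s$. Sum over $T\le n$ rounds. The data, table and workspace occupy $O(n^2)$ numbers. ∎

### B.2 Proof of Corollary 3.2

We use three facts from Shang et al. (2026), valid on $\mathcal G_n$.

- The design has norm $O(1)$. The quantities $|y_i|$, $|x_i^\top b_{R_k}|$ and $\|b_{R_k}\|/\sqrt p$ are at most a deterministic $B_0=\mathrm{polylog}(n)$, for all $i$ and $k\le T$ (their Appendix B.1 and Lemma B.2).
- The loss and its first three derivatives grow at most polynomially in $(y,t)$ (their Assumption A.3 and the proof of Lemma D.1).
- The reference releases satisfy $\mathrm{PRD}_{1:T}=\tilde O(\sigma/\sqrt p+\sigma^2)$ with probability at least $1-n^{-d}$ (their Proposition D.2 with zero center error).

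Let $f_i=\ell(y_i,\cdot)$ on $[-B_0,B_0]$. Extend it to a $C^2$ function by
$$f_i''(t)=\partial_t^2\ell(y_i,\pm B_0)+\min\{|t|-B_0,1\}\qquad(\pm t>B_0).$$
Let $B_1=\mathrm{polylog}(n)$ bound $|f_i'(\pm B_0)|$. At distance $u$ outside the interval,
$$f_i\ge-B_1u+[u-1]_+^2/2\ge-B_1-B_1^2/2.$$
Add $B_1+B_1^2/2$ to each $f_i$. Their penalty, normalized by $r_j(0)=0$, already satisfies A3 and A4. The modified problem therefore satisfies A1–A4.

At each original minimizer $b_{R_k}$ the gradient is unchanged, so the minimizers are unchanged. Theorem 3.1 applies. Its total variation bound transfers the risk guarantee from the reference, at an additional cost of $n^{-d}$ in probability. ∎

## C Probe lower bounds

Notation in this appendix is local. Constants $c,C$ depend only on $\gamma$ and $d$.

Let $X$ consist of the $n'=n-T$ rows that are never deleted, and let $y'$ be their responses. Write $b_k=b_{R_k}$ and
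$$B_k=I+\sum_{k<i\le T}x_ix_i^\top,\qquad g_k=\sum_{k<i\le T}y_ix_i,\qquad H_k=X^\top X+B_k.$$
The algorithm knows $B_k$ and $g_k$ without probes. The normal equations are
$$X^\top Xb_k=X^\top y'+g_k-B_kb_k.\tag{7}$$

For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $\lim n'/p>1$, there are $\alpha,c_0>0$ such that the following event $E$ has probability $1-o(1)$:

- The full design has norm at most $C$, and $\|y\|\le C\sqrt p$.
- Every submatrix of $[X,\ y'/\sqrt p]$ obtained by keeping at least $(1-\alpha)n'$ rows has least singular value at least $c_0$.

For the second property, take $t=c\sqrt n$ and choose $\alpha$ so that there are at most $e^{t^2/4}$ row sets. On $E$ we have $\|H_k\|_{\rm op}\le C$ and $\|b_k\|\le\|y\|\le C\sqrt p$.

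### C.1 What few probes cannot predict

A *procedure* knows the free data and independent coins, and probes $X$ adaptively.

**Lemma C.1.** *Let $q=\alpha/8$.*

*(a) For each $K\ge1$ there is $c_K>0$ with the following property. Suppose a procedure makes at most $qnp$ probes and outputs $W,V\in\mathbb R^{p\times r}$, where $r\le p/4$. The probability that $E$ holds and*
$$\|W\|_{\rm op}\le K,\qquad\|W\|_F^2\ge r/K,\qquad\|X^\top XW-V\|_F^2\le c_Kr\tag{8}$$
*is at most $e^{-c_Kpr}$.*

*(b) Suppose a procedure makes at most $np/\log n$ probes and outputs $w\in\mathbb R^p$. For each $k\le T$ and $\tau\in[n^{-1/2},1]$,*
$$\mathbb P(E,\ \|w-b_k\|\le\tau\sqrt p)\le(C\tau)^p.$$

*Proof.* Condition on the free data, the coins and the probe answers. The outputs are then fixed, and the unprobed entries remain independent $\mathcal N(0,1/p)$. Condition further on $XW$, with $W=w$ in (b). The rows of $X$ are now independent Gaussians with covariances $\Pi_i/p$. Here $\Pi_i$ projects onto the vectors that are supported on the unprobed coordinates of row $i$ and are orthogonal to the columns of $W$.

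(a) Let $u_i^\top$ be the rows of $U=XW$. The vector $\xi=\mathrm{vec}(X^\top U-V)$ is conditionally Gaussian, with covariance
$$\Sigma=p^{-1}\sum_iu_iu_i^\top\otimes\Pi_i\preceq p^{-1}U^\top U\otimes I.$$
At most $4qn\le\alpha n'$ rows have more than $p/4$ probed entries. Every other row has $\mathrm{rank}\,\Pi_i\ge p/2$. Thus $E$ and the first two conditions in (8) imply
$$\|\Sigma\|_{\rm op}\le CK^2/p,\qquad\mathrm{tr}\,\Sigma\ge c_0^2r/(2K).$$
These two inequalities are determined by the conditioning, so we may restrict to outcomes where they hold. For $\lambda=p/(2CK^2)$ and any mean of $\xi$,
$$\mathbb Ee^{-\lambda\|\xi\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le e^{-\lambda\,\mathrm{tr}\Sigma/2}.$$
Markov's inequality gives $\mathbb P(\|\xi\|^2\le\mathrm{tr}\Sigma/4)\le e^{-\lambda\,\mathrm{tr}\Sigma/4}$, which proves (a).

(b) Put $u=Xw-y'$. The event in question implies $\|u\|^2\le Cp$. It also implies $\sum_{i\in I}u_i^2\ge c_0^2p$ whenever $|I|\ge(1-\alpha)n'$. Again these properties are determined by the conditioning, and we restrict to them.

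By (7), $\xi=X^\top u+B_kw-g_k$ equals $H_k(w-b_k)$. So the event implies $\|\xi\|\le C\tau\sqrt p$. The conditional covariance of $\xi$ is $p^{-1}\sum_iu_i^2\Pi_i$. Each $\Pi_i$ is a coordinate projection minus a projection of rank at most one. The covariance therefore equals $D-D'$, where $D'\succeq0$, $\mathrm{tr}\,D'\le C$, and $D$ is diagonal with
$$D_{jj}=p^{-1}\sum_{i:\,(i,j)\text{ unprobed}}u_i^2.$$
All but $O(p/\log n)$ columns have at most $\alpha n'$ probed entries, and these have $D_{jj}\ge c_0^2$. Only $O(1)$ eigenvalues of $D'$ exceed $c_0^2/2$. Hence the covariance has $p'=p-O(p/\log n)$ eigenvalues that are at least $c_0^2/2$.

Project $\xi$ onto the corresponding eigenvectors. Multiplying its maximal density by the volume of the ball bounds the probability by $(C\tau)^{p'}$. Finally, $\tau^{p'-p}\le e^{O(p)}$. ∎

### C.2 Removing the carried memory

A *window* consists of rounds $k_*+1,\dots,k_*+L$, with $k_*\ge1$. All $o(1)$ terms below are uniform over windows.

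**Lemma C.2.** *Let $\mathcal B$ be an event determined by the data and by the releases and probes in a window. Suppose $\mathbb P(E\cap\mathcal B)\le\beta$ whenever the window starts from a fixed, data-independent memory. Then, in the actual run of a pointwise certified $S$-bit algorithm,*
$$\mathbb P(\mathcal B)\le\delta+o(1)+2^S(C/\sigma)^p\beta.$$

*Proof.* Given $\mathcal D$ and a previous release $a$, sum the probability of $\mathcal B$ over all $2^S$ starting strings. Let $f(\mathcal D,a)$ be the minimum of this sum and $1$. Then $\mathbb E[\mathbf 1_Ef(\mathcal D,a)]\le2^S\beta$ for every $a$. For a certified dataset,
$$\mathbb P(\mathcal B\mid\mathcal D)\le\mathbb E[f(\mathcal D,Y_{k_*})\mid\mathcal D]\le\delta+e^\epsilon\int f(\mathcal D,a)\varphi_{b_{k_*}}(a)\,da.$$
On $E$, this Gaussian puts mass $1-o(1)$ on the centered ball of radius $C\sqrt p$. That ball has volume $e^{O(p)}$, and the density is at most $\sigma^{-p}$. Integrate over $\mathcal D$. ∎

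### C.3 Proof of Theorem 3.3

**Part 1.** For large constants $K_1,K_2$ chosen below, set
$$m=\lceil K_1(\log n+n\sigma^2)\rceil,\qquad r=\lceil K_2(S/p+\log n)\rceil,\qquad L=2rm+1.$$
With $c$ small enough, the hypothesis gives $m,r\le p/4$ and $L\le T/4$. In a window, mark the rounds $k_j=k_*+1+jm$ for $0\le j\le2r$. Put $\Delta_j=b_{k_j}-b_{k_{j-1}}$.

*The increments span many directions.* Let $X_j$ and $y_{(j)}$ be the rows and responses deleted in rounds $k_{j-1}+1,\dots,k_j$. Put $e_j=y_{(j)}-X_jb_{k_j}$. The normal equations give
$$\Delta_j=-H_{k_{j-1}}^{-1}X_j^\top e_j.\tag{9}$$
Given the later records, $e_j\sim\mathcal N(0,(1+\|b_{k_j}\|^2/p)I_m)$. For large $K_1$, with probability $1-o(1)$, every $j$ has $m/2\le\|e_j\|^2\le Cm$ and $X_jX_j^\top\succeq I/16$. Hence $\|\Delta_j\|^2\ge cm$.

Since $H_{k_{j-1}}=H_{k_j}+X_j^\top X_j$, we also have
$$\Delta_j\Delta_j^\top\preceq\|e_j\|^2H_{k_{j-1}}^{-1}X_j^\top X_jH_{k_{j-1}}^{-1}\preceq Cm\,(H_{k_j}^{-1}-H_{k_{j-1}}^{-1}).$$
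The second inequality follows from $M\preceq(I-M)^{-1}-I$ for $0\preceq M\prec I$. The sum telescopes, so $\sum_j\Delta_j\Delta_j^\top\preceq CmI$.

There is thus a constant $K$, independent of $K_1$ and $K_2$, with the following property. For every $r$-element set $Q\subseteq[2r]$, the matrix $W_Q^*=m^{-1/2}[\Delta_j]_{j\in Q}$ satisfies $\|W_Q^*\|_{\rm op}\le K$ and $\|W_Q^*\|_F^2\ge4r/K$.

*Accurate releases yield (8).* Call $j$ good if $\|Y_k-b_k\|\le2\sigma\sqrt p$ for both $k=k_{j-1}$ and $k=k_j$. By pointwise certification, each $j$ fails to be good with probability at most $2\delta+o(1)$. By Markov's inequality, at least $r$ indices are good with probability at least $1-4\delta-o(1)$.

Let $W_Q$ be the Frobenius projection of $m^{-1/2}[Y_{k_j}-Y_{k_{j-1}}]_{j\in Q}$ onto the operator-norm ball of radius $K$. Let
$$V_Q=m^{-1/2}\bigl[(g_{k_j}-B_{k_j}Y_{k_j})-(g_{k_{j-1}}-B_{k_{j-1}}Y_{k_{j-1}})\bigr]_{j\in Q}.$$
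Both matrices are computed from the releases without further probes. If every index in $Q$ is good, then (7) and nonexpansiveness of the projection give
$$\|W_Q-W_Q^*\|_F^2+\|V_Q-X^\top XW_Q^*\|_F^2\le Cr\sigma^2p/m\le Cr/K_1.$$
For large $K_1$, the pair $(W_Q,V_Q)$ therefore satisfies (8).

*Counting probes.* Let $\mathcal B$ be the event that the window uses at most $qnp$ probes and that some $Q$ satisfies (8). Started from fixed memory and cut off at this budget, the algorithm is a procedure. Lemma C.1(a) and a union bound over $Q$ give $\beta=4^re^{-c_Kpr}$. Since $\sigma\ge n^{-d}$, Lemma C.2 gives $\mathbb P(\mathcal B)\le\delta+o(1)$ for large $K_2$.

The window thus uses more than $qnp$ probes with probability at least $1-5\delta-o(1)\ge1/3$. Summing over $\lfloor(T-1)/L\rfloor$ disjoint windows gives $\bar q\ge cnp/L$. This is the claimed bound.

**Part 2.** Pathwise certification implies pointwise certification. If $n\sigma^2\le\log n$, apply part 1 with $S=0$.

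Otherwise, take windows of a large constant length $L$, and let $w$ be the average release in the window. Under the reference, $w$ is within $2\sigma\sqrt{p/L}$ of the average fit with probability $1-o(1)$. By pathwise certification, this holds in the actual run with probability at least $1-\delta-o(1)$.

By (9) with single-record blocks, the fits in the window differ from $b_{k_*}$ by $O_{\mathbb P}(1)$. Meanwhile $\sigma\sqrt p\to\infty$. Put $\tau=3\sigma/\sqrt L$, which lies in $[n^{-1/2},1]$ for large $n$. Then
$$\mathbb P(\|w-b_{k_*}\|\le\tau\sqrt p)\ge1-\delta-o(1).$$

Let $\mathcal B$ be the event that this inequality for $w$ holds and the window uses at most $np/\log n$ probes. Lemmas C.1(b) and C.2 give
$$\mathbb P(\mathcal B)\le\delta+o(1)+(C/\sqrt L)^p=\delta+o(1).$$
Each window therefore uses more than $np/\log n$ probes with probability at least $1-2\delta-o(1)$. Summing over disjoint windows completes the proof. ∎
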